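# Open Set Domain Adaptation with Many Known Classes: Minimax Bound and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised open set domain adaptation (UOSDA) uses $n^s$ labeled source samples and $n^t$ unlabeled target samples to classify $C$ known classes and reject all others. For a hypothesis space of Natarajan dimension $d$, the learning bound of Fang et al. charges the complexity $D=d\log_2(C+1)$ to each sample separately. We ask which sample actually has to pay for the number of classes. When the discrepancy and the joint error of the known classes vanish, we show that the minimax excess risk has order
$$\sqrt{\frac d{n^s}}+\sqrt{\frac d{n^t}}+\frac D{n^s}+\frac{D}{\sqrt{n^s\max\{n^t,D\}}}.$$
The upper and lower bounds match up to constants, except in one range of sample sizes where they differ by at most a factor $O(\log\log C)$. The last term couples the two samples, so unlabeled target samples can replace source labels. This term is absent from closed set adaptation and from open set learning without shift, which makes UOSDA strictly harder than both. No algorithm that returns a member of the hypothesis space attains the rate. In particular, minimizing the source risk plus the open set difference does not.

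## I. Introduction

A classifier is often deployed on data that differ from its training data. Domain adaptation theory bounds the resulting loss by a discrepancy between the two distributions [2], [3]. In *unsupervised open set domain adaptation* (UOSDA) [4], [5], the target domain also contains classes that never occur in the source domain, and these must be recognized as unknown.

Fang et al. [1] gave the first learning bound for this problem. Besides the source risk and the discrepancy, it contains the *open set difference*, which controls the risk on the unknown classes. Their finite sample result [1, Corollary 1.1] has sampling terms of order
$$\sqrt{\frac{d\log n^s+d\log(C+1)}{n^s}}+\frac1{1-\pi}\sqrt{\frac{d\log n^t+d\log(C+1)}{n^t}},\tag{1}$$
where $\pi$ is the prior of the unknown classes. The second $\log(C+1)$ is curious. The target samples have no labels, and they serve only the binary decision between known and unknown. Which of the two samples has to pay for the number of known classes?

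There are two obstacles to removing $\log(C+1)$. First, the regions rejected by the hypotheses can have VC dimension of order $d\log C$, so the empirical open set difference can overfit. Second, optimal supervised multiclass learners leave the hypothesis space, and the discrepancy says nothing about general classifiers outside that space.

We address both obstacles by combining just two hypotheses. One supplies the known labels and the other decides what to reject. Where they predict different labels, we either *relabel* the sample or *reject* it. Relabeling saves source samples, rejecting saves target samples, and the discrepancy controls both. Balancing the two options leads to a *coupling term* $D/\sqrt{n^s\max\{n^t,D\}}$, which turns out to be unavoidable.

We make three contributions.

- We prove a learning bound for an algorithm called *Relabel or Reject* (ROR). Its sampling terms do not depend on $C$ once the source sample is large, however small the target sample is relative to $\log C$.
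- We prove a lower bound for all algorithms that contains the same coupling term. This determines the minimax rate within a factor $O(\log\log C)$, and within a constant when $n^t\ge\min\{n^s,D^2/d\}$.
- We show that (1) is tight for proper algorithms up to its $\log n$ terms, and that UOSDA is strictly harder than its two special cases.

Section II discusses earlier work and Section III fixes the setting. Section IV presents the bound and the algorithm. Section V gives the lower bounds and comparisons, and Section VI concludes. Full proofs are in the appendices.

## II. Related Work

**Closed Set Domain Adaptation.** Discrepancy bounds go back to Ben-David et al. [2] and Mansour et al. [3]. For a fixed hypothesis space, these bounds can be minimized without target samples. Ben-David and Urner [6] showed that unlabeled target samples help under weight ratio and margin assumptions. We make neither assumption.

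**Open Set Learning without Shift.** If the known classes do not shift, the source risk plus the open set difference is, up to scaling, the unbiased risk of positive-unlabeled learning [7] and of learning with augmented classes [8]. For $C=1$ and a known prior, Mansouri and Ben-David [9] showed that about $d/\epsilon^2$ samples of each kind are necessary. The terms $\sqrt{d/n^s}$ and $\sqrt{d/n^t}$ in our lower bound are therefore not new.

**Open Set Domain Adaptation.** The bound of [1] was adapted to deep networks by Zhong et al. [10], and Luo et al. [11] gave a bound for progressive pseudo-labeling. Garg et al. [12] studied identifiability under label shift. To our knowledge, the minimax dependence on $(n^s,n^t,d,C)$ has not been determined before.

**Multiclass Learning.** Empirical risk minimizers, and proper learners in general, can be suboptimal when there are many labels [13], [14]. Supervised learnability is characterized by the DS dimension [15], and the agnostic rate is $\sqrt{d/n}+d_{\rm DS}/n$ up to logarithms [16]–[18].

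Several of our tools come from this literature. Giving each hypothesis a private label is the device of [13], [14]. Partial concept classes and their compression by boosting are due to Alon et al. [19]; see [20] for their optimal agnostic sample complexity. Finite covers built from subsamples appear in [16], [21], and offset Rademacher processes in [22].

## III. Preliminaries

### A. Definitions and Problem Setting

The known labels are $1,\dots,C$, and $\bot$ stands for the unknown classes. The loss is the zero-one loss. As in [1], the hypothesis space $\mathcal H$ consists of maps $\mathcal X\to\{1,\dots,C,\bot\}$ and contains the constant $g\equiv\bot$. We assume that suprema and selections are measurable, as they are for countable $\mathcal H$.

**Definition 1 (Task).** A task consists of a source distribution on $\mathcal X\times\{1,\dots,C\}$ and a target distribution on $\mathcal X\times\{1,\dots,C,\bot\}$ that gives $\bot$ probability $\pi<1$.

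**Problem (UOSDA).** Given $\mathcal H$, $\pi$, and independent i.i.d. samples of $n^s$ labeled source points and $n^t$ unlabeled target points, find a classifier with small target risk. An algorithm is *proper* if its output always lies in $\mathcal H$.

### B. Concepts and Notations

*1) Distributions and risks.* Let $P$ and $Q$ be the source and target marginals, and let $K$ be the target marginal conditioned on the known classes. Put $\alpha=1/(1-\pi)$. The unknown classes then correspond to the nonnegative measure $U=\alpha Q-K$. We write $\nu\phi=\int\phi\,d\nu$, and a hat denotes an empirical quantity.

Let $R^s$ and $R^t$ be the source and target risks, and $R^t_*$ the target risk conditioned on the known classes. Following [1], we study
$$L(f)=\frac{R^t(f)}{1-\pi}=R^t_*(f)+U(f\ne\bot).$$

*2) Discrepancy and open set difference.* Define
$$\mathrm{disc}=\sup_{h,h'\in\mathcal H}|P(h\ne h')-K(h\ne h')|,\qquad \Lambda=\inf_{h\in\mathcal H}\,[R^s(h)+R^t_*(h)],$$
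$$\Delta_o(h)=\alpha Q(h\ne\bot)-P(h\ne\bot).$$
For $h\in\mathcal H$, the triangle inequality and $g\in\mathcal H$ give
$$|R^t_*(h)-R^s(h)|\le \mathrm{disc}+\Lambda,\qquad |U(h\ne\bot)-\Delta_o(h)|\le\mathrm{disc}.\tag{2}$$
Adding them gives the bound $L\le R^s+\Delta_o+2\,\mathrm{disc}+\Lambda$ of [1, Theorem 1].

**Definition 2 (Aligned Task).** A task is *aligned* if $\mathrm{disc}=\Lambda=0$.

On aligned tasks $L=R^s+\Delta_o$ throughout $\mathcal H$, so only the sampling terms remain. An aligned task may have $K\ne P$ and $\inf_{\mathcal H}L>0$.

*3) Dimensions.* A set of points is *Natarajan-shattered* if it has two labelings that differ at every point and $\mathcal H$ realizes every pointwise mixture of them. It is *DS-shattered* if the restrictions of $\mathcal H$ to it contain a finite nonempty family in which every member has, for every point, a neighbor that differs from it at exactly that point. Each dimension is the largest size of a shattered set, and the Natarajan dimension is at most the DS dimension.

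Throughout, $\mathcal H$ has Natarajan dimension at most $d$, where $d\ge1$. We put $\kappa=\log_2(C+1)$ and $D=d\kappa$. The letter $c$ denotes universal constants that may change from line to line.

## IV. Proposed Algorithm

### A. Main Theoretical Result and Coupling Term

**Definition 3 (Sampling Terms).** The source, target and coupling terms are
$$\varepsilon_s=\sqrt{\frac d{n^s}}+\frac D{n^s},\qquad \varepsilon_t=\sqrt{\frac d{n^t}},\qquad \varepsilon_{st}=\frac D{\sqrt{n^s\max\{n^t,D\}}}.$$
The remainder is $\xi=\min\{D/n^t,\ \varepsilon_t\ln(e+n^t/d)\}$.

**Theorem 1.** *For every task, the output $\hat f$ of ROR satisfies*
$$\mathbb E L(\hat f)\le\inf_{h\in\mathcal H}[R^s(h)+\Delta_o(h)]+6\,\mathrm{disc}+6\Lambda+c\,\varepsilon_s+\frac{c}{1-\pi}(\varepsilon_t+\varepsilon_{st}+\xi).$$

The proof is in Appendix B. To see where $\varepsilon_{st}$ comes from, let $b$ be the source mass on which the best hypothesis predicts a wrong known label, and ignore the other sampling terms. Relabeling these samples gains order $b$ and costs $D/n^t$. Rejecting them gains nothing and costs $\sqrt{bD/n^s}$. The worst case is $b\approx\min\{1,D/n^t\}$, which gives $\varepsilon_{st}$.

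*Remark 1.* If $n^s,n^t\ge D$, the sampling terms of Theorem 1 are at most a constant times (1). If $n^s\ge d\kappa^2$, they are at most
$$c\sqrt{d/n^s}+c\alpha\sqrt{d/n^t}\,\ln(e+n^t/d),$$
which is free of $C$. The logarithm also disappears when $n^t\ge d\kappa^2$. The coefficients of $\mathrm{disc}$ and $\Lambda$ are larger than in [1], and we do not claim that they are optimal.

### B. Algorithm

If $n^s<8D$ or $n^t<5d$, ROR returns $g$. Otherwise it forms disjoint source parts $\mathcal S_1,\dots,\mathcal S_4$ of size $n=\lfloor n^s/4\rfloor\ge D$ and disjoint target parts $\mathcal T_1,\dots,\mathcal T_5$ of size $m=\lfloor n^t/5\rfloor\ge d$. Their empirical marginals are $\hat P_i$ and $\hat Q_i$.

*1) Reference hypothesis.* Let $h_0\in\mathcal H$ minimize the empirical risk on $\mathcal S_1$. For $h\in\mathcal H$, put
$$I_h=\{h=h_0\ne\bot\},\quad O_h=\{h\ne\bot\},\quad B_h=O_h\setminus I_h,\quad S_h=\{h=\bot\},$$
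and $\phi_h^\beta=\mathbf 1_{I_h}+\beta\mathbf 1_{B_h}$. For a set $A$, let $f_A$ equal $h_0$ on $A$ and $\bot$ elsewhere. Thus $f_{O_h}$ relabels the disputed region $B_h$, while $f_{I_h}$ rejects it.

Sets are compared by
$$J(A)=[1-P(A)]+[\alpha Q(A)-P(A)].$$
This is the source risk plus the open set difference for the binary decision between known and unknown. To *validate* a list of sets means to choose one that minimizes the empirical $J$.

*2) Separators.* From any sequence of points, Lemma 1 in Appendix A builds a short list of sets, called *separators*. For each $h$, some separator contains nearly all the points in $S_h$ and nearly none of the points in $I_h$.

*3) Parameters.* Put $M_k=d\ln(ek/d)+2D$ for $k\ge d$, and
$$\theta=\min\Big\{1,\frac Dm\Big\},\quad \lambda=\min\Big\{1,\sqrt{\frac{M_n}{\theta n}}\Big\},\quad \zeta=\sqrt{\frac dm}\ln\frac{em}d,\quad r=\Big\lceil\frac{m\zeta}2\Big\rceil .$$
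Since $\ln(ex)\le2\sqrt x$, we have $\zeta\le2$ and $d/2\le r\le m$. The score
$$u(h)=\hat P_2(I_h)-\lambda\hat P_2(B_h)$$
serves as a conservative estimate of $P(I_h)$.

**Algorithm 1: ROR**

1. Compute $h_0$.
2. Let $h_1$ minimize $\alpha\hat Q_1(O_h)-2\hat P_2\phi_h^{3/4}$ over $\mathcal H$. Take $I_{h_1}$ and $O_{h_1}$ as candidates.
3. If $m\le n$, let $\mathcal T_1',\mathcal T_2'$ be the first $r$ points of $\mathcal T_1,\mathcal T_2$, and do the following.
   - For each $W\subseteq\mathcal T_1'$, let $h_W$ maximize $u$ among the hypotheses that reject all of $W$. Call this list $\mathcal L$.
   - For each separator $Z$ of the sequence $(\mathcal T_1',\mathcal T_2')$, let $h^Z$ maximize $u(h)-2\alpha\hat Q_3(I_h\cap Z)$ over $\mathcal L$.
   - Validate the sets $I_{h^Z}$ on $(\mathcal S_3,\mathcal T_4)$. Add the winner $I_{h_2}$ to the candidates.
4. Validate the candidates on $(\mathcal S_4,\mathcal T_5)$, and return $f_A$ for the winner $A$.

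Step 3 enumerates subsets, so ROR is not computationally efficient.

## V. Lower Bounds and Evaluations

We evaluate ROR against three theoretical baselines. In this section $\pi\in(0,1)$ is fixed unless stated otherwise, and $c_\pi,c'_\pi>0$ depend only on $\pi$.

### A. Comparison with All Algorithms

Define the minimax excess risk
$$\mathfrak M=\sup_{\mathcal H}\ \inf_{\hat f}\ \sup_{\text{aligned tasks}}\Big[\mathbb EL(\hat f)-\inf_{h\in\mathcal H}L(h)\Big].$$
Here $\mathcal H\ni g$ ranges over spaces of Natarajan dimension at most $d$, and $\hat f$ ranges over all randomized algorithms.

**Theorem 2.** *For all $d,C,n^s,n^t\ge1$,*
$$\mathfrak M\ge c_\pi\min\{1,\varepsilon_s+\varepsilon_t+\varepsilon_{st}\}.$$
*This holds even for spaces of DS dimension at most $d$.*

The proof is in Appendix C. By [16], [17], the hard spaces have supervised rates that do not depend on $C$.

**Corollary 2.1.** *Let $\varepsilon=\min\{1,\varepsilon_s+\varepsilon_t+\varepsilon_{st}\}$. Then*
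$$c_\pi\,\varepsilon\le\mathfrak M\le c'_\pi\,\varepsilon\ln(e+\kappa^2).$$
*The logarithm can be dropped if $n^t\ge\min\{n^s,d\kappa^2\}$.*

*Proof.* Returning $g$ shows that $\mathfrak M\le1$. If $n^t\ge n^s$, then $\xi\le\varepsilon_s$. If $n^t\ge d\kappa^2$, then $\xi\le\varepsilon_t$. Otherwise $\xi\le\varepsilon_t\ln(e+\kappa^2)$. Now apply Theorems 1 and 2. ∎

These bounds give an exchange rate between the two samples. Take a small accuracy $\epsilon$ that is large compared with $\kappa^{-1/2}\ln(e+\kappa)$, and let $D\le n^t\le D/\epsilon$. The number of source labels needed for excess risk $\epsilon$ is then
$$n^s=\Theta\!\left(\frac{D^2}{\epsilon^2\,n^t}\right).$$
Unlabeled target samples thus reduce the label cost from $D/\epsilon^2$ to $D/\epsilon$.

### B. Comparison with Proper Algorithms

**Theorem 3.** *If $\hat f$ is restricted to proper algorithms, the minimax excess risk is at least*
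$$c_\pi\min\{1,\sqrt{D/n^s}+\sqrt{D/n^t}\},$$
*even over aligned tasks with $K=P$.*

The proof is in Appendix C. Hence both occurrences of $\log(C+1)$ in (1) are necessary for any method that minimizes an objective over $\mathcal H$, whatever regularizer it uses.

### C. Comparison with the Two Special Cases

**Theorem 4.** *Consider aligned tasks.*

1. *If $\pi=0$, minimizing the empirical source risk gives expected excess risk at most $c\,\varepsilon_s$.*
2. *If it is known that $K=P$, some algorithm has expected excess risk at most $c\alpha[\varepsilon_s+\varepsilon_t\ln(e+n^t/d)]$.*

The proof is in Appendix D. Neither bound contains the coupling term. Table I shows the resulting separation.

**Table I.** Minimax excess risk for $n^t\asymp D$ and $n^s\asymp D\sqrt\kappa$, as $C\to\infty$.

| Setting | Excess risk |
|---|---|
| Shift, no unknown classes | $O(\kappa^{-1/2})$ |
| Unknown classes, no shift | $O(\kappa^{-1/2}\ln\kappa)$ |
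| Both, arbitrary algorithms | $\Theta(\kappa^{-1/4})$ |
| Both, proper algorithms | $\Theta(1)$ |

## VI. Conclusion and Future Work

The number of known classes enters UOSDA through the source term $D/n^s$ and through a term that couples the two samples. The coupling appears only when shift and unknown classes occur together. ROR attains it by combining two hypotheses, while no single hypothesis can.

Two questions remain open. We do not know how much of the remainder $\xi$ is necessary when $n^t<\min\{n^s,d\kappa^2\}$. We also do not know whether the same rate is possible with polynomially many calls to an optimization oracle for $\mathcal H$.

## Appendix A: Auxiliary Lemmas

We use three known facts.

**(F1)** On $k\ge d$ points, $\mathcal H$ has at most $\sum_{i\le d}\binom ki\binom{C+1}2^i\le e^{M_k}$ restrictions [23]. Note that $M_k/k\le2\sqrt{d/k}+2D/k$.

**(F2)** Let $V\subset\mathbb R^k$ be finite, let $\sigma$ be a vector of independent uniform signs, and let $a>0$. Then
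$$\mathbb E\max_{z\in V}[\langle\sigma,z\rangle-a\|z\|^2]\le\frac{\ln|V|}{2a}.$$
This follows from $\mathbb E\exp(2a\langle\sigma,z\rangle-2a^2\|z\|^2)\le1$; see [22]. Optimizing $a$ gives $\mathbb E\max_z\langle\sigma,z\rangle\le\max_z\|z\|\sqrt{2\ln|V|}$.

**(F3)** Consider a class of partially defined binary functions with VC dimension at most $d$. The one-inclusion graph predictor maps each finite set of labeled examples to a total binary function. After $k$ i.i.d. examples from a finitely supported distribution realized by the class, its expected error is at most $d/(k+1)$ [19], [24].

Fix $h_0$. View each $h$ as the partial function that equals $1$ on $I_h$, equals $0$ on $S_h$, and is undefined on $B_h$. A set shattered by these functions is Natarajan-shattered with the labelings $h_0$ and $g$. Their VC dimension is therefore at most $d$.

We say that $h$ and $h'$ *conflict* on $(I_h\cap S_{h'})\cup(S_h\cap I_{h'})$. Put $\Gamma(k)=54d\ln^2(ek/d)$.

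**Lemma 1 (Separators).** *Let $k\ge d$. There is a fixed set of at most $e^{\Gamma(k)}$ codes with the following properties. Each code names at most $\Gamma(k)$ positions of a sequence $x_1,\dots,x_k$, and defines a set $Z\subseteq\mathcal X$ from the points at those positions. For every sequence and every $h$, some such $Z$ satisfies*
$$\#\{i:x_i\in(S_h\setminus Z)\cup(I_h\cap Z)\}\le d.$$

*Proof.* Let $T=\lceil17\ln(ek/d)\rceil$. A code is a $T$-tuple of subsets of $\{1,\dots,k\}\times\{0,1\}$, each of size at most $3d$. Apply the predictor of (F3) to each of these labeled subsets. Let $Z$ be the set where at least half of the predictions are $0$. There are at most $(ek/d)^{3dT}\le e^{\Gamma(k)}$ codes, and each names at most $3dT\le\Gamma(k)$ positions.

Given $h$, put weight $1$ on each position where its partial function is defined. By (F3), for any weights, some subset of at most $3d$ examples gives weighted error at most $1/3$. Choose such a subset, double the weights of its errors, and repeat for $T$ rounds. The total weight ends at most $k(4/3)^T$, and each position where the vote errs has weight at least $2^{T/2}$. So there are at most $k(8/9)^{T/2}\le ke^{-T/17}\le d$ errors. ∎

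**Lemma 2 (Packing).** *Let $0<\delta\le1$. If every two of $N$ hypotheses conflict with probability greater than $\delta$ under a distribution $\nu$, then $\ln N\le cd\ln^2(e/\delta)$.*

*Proof.* Draw $k=\lceil(16\ln N+4d)/\delta\rceil$ points from $\nu$. By the Chernoff bound, a given pair conflicts on at most $\delta k/2$ of them with probability at most $e^{-\delta k/8}\le N^{-2}$. So for some draw, every pair conflicts at more than $2d$ positions. No separator then serves two of the hypotheses, and $\ln N\le\Gamma(k)$. With $x=(\ln N)/d$, this gives
$$x\le108\ln^2(e/\delta)+108\ln^2(16x+5)\le108\ln^2(e/\delta)+x/2+c.\qquad∎$$

The next lemma shows that a small slack on the disputed regions moves $D$ out of the square root.

**Lemma 3 (Offset Bound).** *Let $\hat\nu$ be the empirical distribution of $k\ge d$ i.i.d. points from $\nu$, and let $-1\le\beta<\beta'\le1$. Then both $\mathbb E\sup_h[\hat\nu\phi_h^\beta-\nu\phi_h^{\beta'}]$ and $\mathbb E\sup_h[\nu\phi_h^\beta-\hat\nu\phi_h^{\beta'}]$ are at most*
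$$c\sqrt{\frac dk}+\frac{cM_k}{(\beta'-\beta)k}.$$

*Proof.* Let $a=(\beta'-\beta)/2$. Let $\psi_h\in[-1,1]^k$ list the values of $\phi_h^{(\beta+\beta')/2}$ on the sample, and let $s_h$ count the sample points in $B_h$. The functions $\phi_h^\beta$ and $\phi_h^{\beta'}$ differ from their midpoint by $\mp a\mathbf 1_{B_h}$. Symmetrization with a ghost sample therefore bounds both quantities by
$$\frac2k\,\mathbb E\sup_h[\langle\sigma,\psi_h\rangle-as_h].$$
Fix the sample and identify hypotheses that agree on it. If $h$ and $h'$ conflict at $q$ positions, then
$$\|\psi_h-\psi_{h'}\|^2\le q+4s_h+4s_{h'}.\tag{3}$$

For $j\ge0$, let $\mathcal H_j=\{h:s_h\le2^{-j}k\}$. Let $\mathcal N_j$ be a maximal subset of $\{\psi_h:h\in\mathcal H_j\}$ with pairwise squared distances greater than $9\cdot2^{-j}k$. We may take $\mathcal N_0=\{\psi_g\}=\{0\}$. By (3), distinct members of $\mathcal N_j$ conflict at more than $2^{-j}k$ positions. Lemma 2 gives $\ln|\mathcal N_j|\le cd(j+1)^2$.

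For $h\in\mathcal H_j$, let $p_j(h)$ be a point of $\mathcal N_j$ nearest to $\psi_h$. If $s_h>0$, let $j(h)$ be the largest $j$ with $h\in\mathcal H_j$, so that $2^{-j(h)}k<2s_h$. If $s_h=0$, choose $j(h)$ with $9\cdot2^{-j(h)}k<1$. All vectors at that level are binary, so $p_{j(h)}(h)=\psi_h$. In both cases,
$$\psi_h=\sum_{j=1}^{j(h)}[p_j(h)-p_{j-1}(h)]+z_h,\qquad\|z_h\|^2\le18s_h.$$

At level $j$ there are at most $|\mathcal N_j||\mathcal N_{j-1}|$ increments, each of norm at most $8\sqrt{2^{-j}k}$. Add the zero vector at each level. By (F2), all levels together contribute at most
$$c\sum_{j\ge1}(j+1)\sqrt{2^{-j}kd}\le c\sqrt{kd}.$$
By (F1) and (F2), the remainders contribute at most $\mathbb E\max_h[\langle\sigma,z_h\rangle-\frac a{18}\|z_h\|^2]\le9M_k/a$. ∎

**Lemma 4 (Compression).** *Draw $k$ i.i.d. points from $\nu$. Suppose that each of the sets $E_1,\dots,E_N$ depends only on the points at its own fixed set of at most $s$ positions. Then*
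$$\mathbb E\max_j[\nu(E_j)-2\hat\nu(E_j)]\le(2\ln N+s)/k.$$

*Proof.* Condition on the points that define $E_j$. Every other point $x$ satisfies $\mathbb Ee^{-\mathbf 1_{E_j}(x)}\le e^{-\nu(E_j)/2}$. Hence $\mathbb E\exp(k\nu(E_j)/2-k\hat\nu(E_j))\le e^{s/2}$. Sum over $j$ and apply Jensen's inequality. ∎

## Appendix B: Proof of Theorem 1

If $n^s<8D$ or $n^t<5d$, the claim follows from $L(g)=1$ and $R^s+\Delta_o\ge-\mathrm{disc}$. Assume otherwise.

**Step 1: the reference hypothesis.** Write $R^s-\frac54\hat R^s=\frac98(R^s-\hat R^s)-\frac18(R^s+\hat R^s)$. Symmetrize, and apply (F1) and (F2) to the binary loss vectors. This gives $\mathbb E\sup_h[R^s(h)-\frac54\hat R^s(h)]\le cM_n/n$. Thus $\eta=R^s(h_0)$ satisfies
$$\mathbb E\eta\le\tfrac54\Lambda+c\,\varepsilon_s.\tag{4}$$

**Step 2: from $J$ to the target risk.** For $A=O_h$,
$$L(f_A)\le R^t_*(h_0)+1-2K(A)+\alpha Q(A)\le R^t_*(h_0)+J(A)+2\,\mathrm{disc}.$$
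For $A=I_h$, the classifier $f_A$ is correct on a known sample whenever $h_0$ is correct and $h=h_0$. So
$$R^t_*(f_A)\le R^t_*(h_0)+K(h\ne h_0)\le R^t_*(h_0)+1-P(A)+\mathrm{disc}.$$
Moreover $U(A)=\alpha Q(A)-K(A)$, and
$$K(A)\ge K(h=h_0)-K(h_0=\bot)\ge P(A)-\eta-2\,\mathrm{disc}.$$
Using (2) for $h_0$, we obtain in both cases
$$L(f_A)\le J(A)+4\,\mathrm{disc}+\Lambda+2\eta.\tag{5}$$

Fix any $h^*\in\mathcal H$, with sets $I^*,O^*,B^*,S^*$. Put $b=P(B^*)$ and
$$V=1-P(I^*)+\Delta_o(h^*)\le R^s(h^*)+\Delta_o(h^*)+\eta.\tag{6}$$
Steps 3–5 are conditional on $h_0$.

**Step 3: the first two candidates.** Let $\hat V(h)=1+\alpha\hat Q_1\phi_h^1-2\hat P_2\phi_h^{3/4}$. Then $\mathbb E\hat V(h_1)\le\mathbb E\hat V(h^*)=V-b/2$. For every $h$,
$$\tfrac18J(I_h)+\tfrac78J(O_h)=\hat V(h)+\alpha[Q\phi_h^{7/8}-\hat Q_1\phi_h^1]+2[\hat P_2\phi_h^{3/4}-P\phi_h^{7/8}].$$
Lemma 3 bounds both brackets, so
$$\mathbb E\min\{J(I_{h_1}),J(O_{h_1})\}\le V-\frac b2+c\Big[\varepsilon_s+\alpha\varepsilon_t+\frac{\alpha D}m\Big].\tag{7}$$

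**Step 4: the third candidate.** Let $m\le n$, and put $\Gamma=\Gamma(2r)\le cm\zeta^2$. Each of $d/r$, $\Gamma/r$, $r/m$ and $\sqrt{\Gamma/m}$ is at most $c\zeta$.

Take $W=\mathcal T_1'\cap S^*$ and $h^\circ=h_W$. Since $h^*$ rejects $W$, we have $u(h^\circ)\ge u(h^*)$. Let $Z^\circ$ be a separator that serves $h^\circ$ in Lemma 1. Since $h^\circ$ rejects $W$, at most $d$ points of $\mathcal T_1'$ lie in $S^*\setminus Z^\circ$. Also, at most $d$ points of $\mathcal T_2'$ lie in $I_{h^\circ}\cap Z^\circ$.

Apply Lemma 4 twice. First apply it on $\mathcal T_1'$ to the sets $S^*\setminus Z$, conditionally on $\mathcal T_2'$. Then apply it on $\mathcal T_2'$ to the sets $I_{h^\circ}\cap Z$, conditionally on $(\mathcal S_2,\mathcal T_1')$, which determines $h^\circ$. We obtain
$$\mathbb EQ(S^*\setminus Z^\circ)+\mathbb EQ(I_{h^\circ}\cap Z^\circ)\le2(2d+3\Gamma)/r\le c\zeta.\tag{8}$$

Let $h'=h^{Z^\circ}$ and $I'=I_{h'}$. Apply Lemma 4 on $\mathcal T_3$, with $s=0$, to the at most $2^r$ sets $I_h\cap Z^\circ$ with $h\in\mathcal L$. Together with the definition of $h'$, this gives
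$$\begin{aligned}\mathbb E[u(h')-\alpha Q(I'\cap Z^\circ)]&\ge\mathbb E[u(h')-2\alpha\hat Q_3(I'\cap Z^\circ)]-2\alpha r/m\\&\ge\mathbb E[u(h^\circ)-2\alpha Q(I_{h^\circ}\cap Z^\circ)]-2\alpha r/m.\end{aligned}$$
We have $\mathbb Eu(h^\circ)\ge\mathbb Eu(h^*)=P(I^*)-\lambda b$. Lemma 3 with $(\beta,\beta')=(-\lambda,0)$ bounds $\mathbb E[u(h')-P(I')]$. Since $I'\cap S^*\subseteq(I'\cap Z^\circ)\cup(S^*\setminus Z^\circ)$, (8) yields
$$\mathbb E[P(I')-\alpha Q(I'\cap S^*)]\ge P(I^*)-\lambda b-c\Big[\varepsilon_s+\frac{M_n}{\lambda n}+\alpha\zeta\Big].\tag{9}$$

Next, $K(I')\le K(h'=h_0)\le P(I')+\eta+\mathrm{disc}$. By (2),
$$U(I')\le U(O^*)+U(I'\cap S^*)\le\Delta_o(h^*)+\mathrm{disc}+\alpha Q(I'\cap S^*).$$
Since $\alpha Q=K+U$, it follows that
$$J(I')\le1-[P(I')-\alpha Q(I'\cap S^*)]+\Delta_o(h^*)+2\,\mathrm{disc}+\eta.$$
By Hoeffding's maximal inequality, validating $N$ sets on fresh parts costs at most $c\sqrt{\ln N}\,(n^{-1/2}+\alpha m^{-1/2})$ in expectation. Here $\ln N\le\Gamma$ and $m\le n$, so the cost is at most $c\alpha\zeta$. With (9),
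$$\mathbb EJ(I_{h_2})\le V+2\,\mathrm{disc}+\eta+\lambda b+c\Big[\varepsilon_s+\frac{M_n}{\lambda n}+\alpha\zeta\Big].\tag{10}$$

**Step 5: combining the candidates.** Let $J_{\min}$ be the least value of $J$ over the candidates. We claim that
$$\mathbb EJ_{\min}\le V+2\,\mathrm{disc}+\eta+c\,\varepsilon_s+c\alpha(\varepsilon_t+\varepsilon_{st}+\xi).\tag{11}$$
If $m>n$, then $D/m\le D/\sqrt{nm}\le c\,\varepsilon_{st}$. If $D/m\le\zeta$, then $D/m\le c\xi$. In both cases (7) proves (11).

Otherwise $m\le n$ and $\zeta\le c\xi$. If $m\le D$, use (10) with $b\le1=\theta$. If $m>D$, average (7) and (10) with weights proportional to $2\lambda$ and $1$, which cancels $b$. Either way,
$$\mathbb EJ_{\min}\le V+2\,\mathrm{disc}+\eta+c\Big[\varepsilon_s+\alpha\zeta+\alpha\lambda\theta+\frac{M_n}{\lambda n}\Big].$$
By the choice of $\lambda$, the last two terms sum to at most $2\alpha\sqrt{\theta M_n/n}+M_n/n$, and $M_n/n\le c\,\varepsilon_s$. If $\ln(en/d)\le\kappa$, then $M_n\le3D$ and $\sqrt{\theta M_n/n}\le c\,\varepsilon_{st}$. If $\ln(en/d)>\kappa$, then
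$$\sqrt{\theta M_n/n}\le\sqrt{3d/m}\,\sqrt{d/n}\,\ln(en/d)\le c\,\varepsilon_t.$$
This proves (11).

The final validation involves at most three sets and costs at most $c(\varepsilon_s+\alpha\varepsilon_t)$. By (5), (6) and (11), the conditional expectation of $L(\hat f)$ is at most
$$R^s(h^*)+\Delta_o(h^*)+6\,\mathrm{disc}+\Lambda+4\eta$$
plus the stated sampling terms. Average over $h_0$ using (4), and take the infimum over $h^*$. ∎

## Appendix C: Proofs of Theorems 2 and 3

### A. Reduction to One Block

A *block* consists of a finite domain, a class $\mathcal H_0\ni g$ on it, and a prior over *worlds*. A world specifies three probability measures $P,K,U$ and the labels of the known samples. Its risk is $L(f)=R^t_*(f)+U(f\ne\bot)$, and its target samples follow $(K+U)/2$. We require two properties.

- Every world is aligned for $\mathcal H_0$.
- At each point, at most one label is used by two or more members of $\mathcal H_0$.

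Let $\rho(i,j)$ be the least prior-averaged value of $\mathbb EL(\hat f)-\min_{\mathcal H_0}L$ achievable with $i$ source and $j$ target samples.

Put $\gamma=\frac1{10}\min\{1,\pi/(1-\pi)\}$ and let $0<w\le\gamma$. Take $d$ copies of the block with independent worlds, and scale the measures in each copy by $w/d$. Put the remaining mass of $P$ and $K$ on a new point with label $1$. Put $U$-mass $\pi/(1-\pi)-w$ on another new point. Let $\mathcal H$ consist of $g$ and of all maps that are correct on the two new points and restrict to a member of $\mathcal H_0$ on each copy. The resulting tasks are aligned and have prior $\pi$.

On a DS-shattered pair of points, each point carries two labels that are each used by two hypotheses. Subsets of DS-shattered sets are DS-shattered. So a DS-shattered set of size at least two contains neither new point and at most one point of each copy. Both dimensions of $\mathcal H$ are therefore at most $d$.

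The numbers $N_s,N_t$ of samples that fall in a given copy are independent binomials, independent of the worlds, with
$$\mathbb EN_s=n^sw/d,\qquad\mathbb EN_t\le2n^tw/d.$$
Samples outside a copy carry no information on its world. Hence every algorithm has average excess risk at least
$$w\,\mathbb E\rho(N_s,N_t).\tag{12}$$
The same holds for proper algorithms, with $\rho$ defined over outputs in $\mathcal H_0$.

We will use $\mathbb E(1+x)^{B}\le e^{x\mathbb EB}$ for binomial $B$. Since $\mathfrak M$ is a supremum over $\mathcal H$, it suffices to treat each term of the rate separately.

### B. The Terms $\sqrt{d/n^s}$ and $\sqrt{d/n^t}$

Take three points and $\mathcal H_0=\{(\bot,\bot,\bot),(\bot,1,\bot),(1,1,\bot)\}$. All known labels are $1$. Fix $q\in\{0,1\}$ and $\epsilon\le1/8$. For a uniform sign $s$, let
$$P=K=(\tfrac12-qs\epsilon,\ \tfrac12+qs\epsilon,\ 0),\qquad U=(\tfrac12+s\epsilon,\ \tfrac14-s\epsilon,\ \tfrac14).$$
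The class contains a Bayes classifier, and a wrong decision at the first point costs at least $\epsilon$.

For $q=1$ only the source samples depend on $s$, and for $q=0$ only the target samples do. Each informative sample contributes Kullback–Leibler divergence at most $18\epsilon^2$. With $k$ of them, the Bretagnolle–Huber inequality gives $\rho\ge\frac\epsilon4e^{-18\epsilon^2k}$.

Take $w=\gamma$ and $\epsilon=\frac18\min\{1,\sqrt{d/n'}\}$, where $n'$ is $n^s$ or $n^t$ respectively. By Jensen's inequality, (12) is at least $c_\pi\min\{1,\sqrt{d/n'}\}$.

For $C$ below any fixed constant, this already proves Theorems 2 and 3. From now on, let $N=C-1$. Since $e^{3\gamma\kappa}\le\sqrt{C+1}$, we may assume that $C$ is large enough that
$$\sqrt{e^{3\gamma\kappa}/N}\le\frac1{12\sqrt\kappa}.\tag{13}$$

### C. A Class with Private Labels

Let $\Omega=\{0,1\}^{\{2,\dots,C\}}$. The domain consists of two atoms $a_0,a_1$ and two *sheets* $\Omega\times\{1\}$ and $\Omega\times\{2\}$. For $v\in\{2,\dots,C\}$, let $h_v(a_0)=\bot$, $h_v(a_1)=1$, and
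$$h_v(x,1)=\begin{cases}1,&x_v=1,\\v,&x_v=0,\end{cases}\qquad h_v(x,2)=\begin{cases}\bot,&x_v=1,\\v,&x_v=0.\end{cases}$$
Let $\mathcal H_0$ consist of these $N$ maps, $g$, and the constant map $\mathbf 1$. At each point, at most one label is shared.

Write $\nu_k^v(p,q)$ for the distribution on sheet $k$ with independent bits, where $x_v$ has mean $q$ and the other bits have mean $p$.

### D. The Coupling Term

Define
$$F_{v,\epsilon}=\tfrac13\delta_{a_0}+\tfrac23\nu_1^v(\tfrac12,\tfrac{1+\epsilon}2),\qquad G_{v,\epsilon}=\tfrac13\delta_{a_1}+\tfrac23\nu_2^v(\tfrac12,\tfrac{1+\epsilon}2).$$
Write $F$ and $G$ for the case $\epsilon=0$, which does not depend on $v$.

The measures $F$ and $G$ have disjoint supports but zero discrepancy. Indeed, under either of them, $h_v$ differs from $g$ with probability $2/3$, from $\mathbf 1$ with probability $2/3$, and from any other $h_{v'}$ with probability $1/2$.

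All known labels are $1$. Choose world $0$ with probability $1/2$, and otherwise choose a uniform world $v$:
$$\text{world }0:\ P=U=F,\ K=G;\qquad\text{world }v:\ P=K=F_{v,\epsilon},\ U=G_{v,1}.$$
All these worlds are aligned. In world $0$ we have $L(g)=1$. In world $v$,
$$L(h_v)=\tfrac13+\tfrac23\cdot\tfrac{1-\epsilon}2+\tfrac13=1-\tfrac\epsilon3.$$
The average optimal risk is thus at most $1-\epsilon/6$.

Let $A=\{\hat f\ne\bot\}$. In every world $L(\hat f)\ge1-K(A)+U(A)$. Write $\mathbb E_0$ for the expectation in world $0$, and $\bar{\mathbb E}$ for the average over the worlds $v$. The average risk of $\hat f$ is at least
$$1+\tfrac12[\mathbb E_0F(A)-\bar{\mathbb E}F_{v,\epsilon}(A)]+\tfrac12[\bar{\mathbb E}G_{v,1}(A)-\mathbb E_0G(A)].\tag{14}$$
Each bracket compares the probability of one event under two joint laws of the samples and one extra test point.

Relative to world $0$, each of these points has likelihood ratio $1+a(2x_v-1)$ in world $v$. Here $a=0$ on the atoms, $a=\epsilon$ on sheet 1, and $a=1$ on sheet 2. Under world $0$, the product of the ratios for two different values of $v$ has mean $1$. The squared ratio has mean at most $1+\epsilon^2$ for a source point, and at most $2$ for any other point.

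The $\chi^2$-divergence of the mixture over $v$ from world $0$ is therefore at most $(1+\epsilon^2)^i2^{j+1}/N$. Total variation is at most $\frac12\sqrt{\chi^2}$, so (14) gives
$$\rho(i,j)\ge\frac\epsilon6-\sqrt{(1+\epsilon^2)^i\,2^j/N}.$$

Suppose first that $\max\{n^t,D\}\le n^s\le d\kappa^2$. Take
$$w=\frac{\gamma D}{\max\{n^t,D\}},\qquad\epsilon^2=\frac{\max\{n^t,D\}}{n^s}\in[1/\kappa,1].$$
Then $\epsilon^2\mathbb EN_s+\mathbb EN_t\le3\gamma\kappa$. Jensen's inequality and (13) give $\mathbb E\rho\ge\epsilon/12$. So (12) is at least $w\epsilon/12=\gamma\varepsilon_{st}/12$.

In the remaining cases, the coupling term is dominated by another term. If $n^s>d\kappa^2$, then $\varepsilon_{st}\le\varepsilon_t$. If $n^s<\max\{n^t,D\}$, then $\varepsilon_{st}\le D/n^s$.

### E. The Term $D/n^s$

Remove $\mathbf 1$ from $\mathcal H_0$. Let $o$ be the all-zero point of sheet 1, so that $h_v(o)=v$. Choose $v$ uniformly, label the known samples by $h_v$, and set
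$$P=\tfrac34\nu_1^v(\tfrac13,1)+\tfrac14\delta_{a_1},\quad K=\tfrac34\nu_1^v(\tfrac23,1)+\tfrac14\delta_o,\quad U=\tfrac38\nu_1^v(\tfrac23,0)+\tfrac58\delta_{a_0}.$$
Under both $P$ and $K$, two distinct maps $h_{v'},h_{v''}$ differ with probability $1/2$ if $v\in\{v',v''\}$, and with probability $2/3$ otherwise. Each differs from $g$ with probability $1$. So every world is aligned, and $L(h_v)=3/8$.

Let $\mu$ be the distribution on sheet 1 with i.i.d. bits of mean $2/3$. Then $K+U=\frac98\mu+\frac14\delta_o+\frac58\delta_{a_0}$ does not depend on $v$, so the target samples are uninformative.

Given $i$ source samples, the posterior of $v$ is uniform on the set $Y$ of coordinates that equal $1$ in all the sampled points of the sheet. The variable $|Y|-1$ stochastically dominates a binomial with parameters $N-1$ and $3^{-i}$. Hence $\mathbb E|Y|^{-1}\le3^i/N$.

On the component $\frac14\delta_o$, any classifier has posterior risk at least $\frac14(1-1/|Y|)$. On the component $\frac98\mu$, the true label is $1$ if $x_v=1$ and $\bot$ otherwise. Let $\bar x$ be the mean of the bits indexed by $Y$. The posterior risk on this component is at least
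$$\tfrac98\,\mathbb E_\mu\min\{\bar x,1-\bar x\}\ge\tfrac98\Big(\tfrac13-\sqrt{\tfrac2{9|Y|}}\Big).$$
The two components sum to at least $\frac58-|Y|^{-1/2}$. Therefore $\rho(i,j)\ge\frac14-\sqrt{3^i/N}$.

Take $w=\gamma\min\{1,D/n^s\}$. Then $\mathbb E3^{N_s}\le e^{2\gamma\kappa}$, and by (13) the bound (12) is at least $w/8$. This completes the proof of Theorem 2. ∎

### F. Proper Algorithms

Use the full class of part C, with all known labels equal to $1$ and $v$ uniform. Consider two families of aligned worlds:
$$P=K=\delta_{a_1},\qquad U=\nu_2^v(\tfrac12,\tfrac{1+\epsilon}2);$$
$$P=K=\tfrac34\delta_{a_1}+\tfrac14\nu_1^v(\tfrac12,\tfrac{1+\epsilon}2),\qquad U=\tfrac34\delta_{a_0}+\tfrac14\nu_1^v(\tfrac12,\tfrac{1-\epsilon}2).$$
Only the target samples are informative in the first family, and only the source samples in the second. In both, $h_v$ beats every other member of $\mathcal H_0$ by at least $\epsilon/8$.

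With $k$ informative samples, the likelihood ratio $\ell_v$ relative to $\epsilon=0$ satisfies $\mathbb E_0\ell_v^2\le(1+\epsilon^2)^k$. By the Cauchy–Schwarz inequality, the probability of returning $h_v$ is
$$\frac1N\sum_v\mathbb E_0[\ell_v\mathbf 1\{\hat f=h_v\}]\le\sqrt{(1+\epsilon^2)^k/N}.$$
Take $w=\gamma$ and $\epsilon^2=\min\{1,D/n'\}$, where $n'$ is $n^t$ or $n^s$ respectively. By (13), the expected success probability is at most $1/2$. So (12) is at least $\gamma\epsilon/16$, which proves Theorem 3. ∎

## Appendix D: Proof of Theorem 4

Part 1 follows from (2) and the argument for (4), since $L=R^t_*$ when $\pi=0$.

For part 2, Theorem 1 covers the cases $n^s<8D$, $n^t<5d$ and $m>n$. Otherwise, compute $h_0$ and the separators $Z$ of $\mathcal T_1$. Validate their complements on $(\mathcal S_2,\mathcal T_2)$, and return $f_A$ for the winner $A$.

Since $K=P$, every set $A$ satisfies $J(A)=K(A^c)+U(A)$. By (2), $L(f_A)\le J(A)+\eta$. Fix $h^*$ and put $E_Z=(S^*\setminus Z)\cup(I^*\cap Z)$. Then
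$$J(Z^c)\le1-P(I^*)+U(O^*)+\alpha Q(E_Z)=V+\alpha Q(E_Z).$$
Lemmas 1 and 4 give $\mathbb E\min_ZQ(E_Z)\le(2d+3\Gamma(m))/m\le c\zeta$. Validation costs at most $c\alpha\zeta$. The claim now follows from (4) and (6). ∎
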